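\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{The price of an unrestricted number of experts:\\ exact sample-size exponents for the iMoE-NPMLE\\ with spherical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okazaki and Yano estimate a covariate-dependent prior by nonparametric maximum likelihood over the infinite Mixture-of-Expertizing class (iMoE-NPMLE). Bounded gate slopes are meant to prevent degeneracy, and the number of experts is left to the data. We determine how much data this estimator needs, and show that it can need exponentially more than the problem does. The model is well specified, the family of experts is fixed and compact, and the loss is the average total variation error of the marginal densities at the observed units. Let the covariates be uniform on the sphere of radius $\sqrt d$, the slopes have norm at most $\rho\sqrt d$, and the sample size be $n=e^{(\lambda+o(1))d}$ as $d\to\infty$. Let $q>0$ solve $q+q^2=\rho^2$. Uniformly consistent estimation is possible above $\lambda_0=\frac12\log(1+q)$ and impossible below it. The iMoE-NPMLE has the strictly larger threshold $\lambda_1=\lambda_0+\rho-q$: it is uniformly consistent above $\lambda_1$ and inconsistent under every true prior below it. The ratio $\lambda_1/\lambda_0$ is unbounded as $\rho\to0$. Maximizing the same likelihood with at most $n/d^2$ experts attains $\lambda_0$.
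\end{abstract}

\section{Introduction}

Consider $n$ independent units, each with a response $y_i$, explanatory variables $x_i\in\mathbb R^p$ and a covariate $z_i\in\mathbb R^d$. In the covariate-dependent $g$-model of \citet{OY},
\begin{equation}\label{model}
y_i\mid\beta_i\sim\psi(\cdot\,|x_i,\beta_i),\qquad \beta_i\sim G^*(\cdot|z_i),\qquad i=1,\ldots,n,
\end{equation}
where $\psi$ is the density of a generalized linear model and the conditional prior $G^*$ is unknown. Maximum likelihood over all conditional priors is ill-posed, since each unit can receive a point mass at its own best-fitting coefficient. Okazaki and Yano therefore restrict the prior to the infinite Mixture-of-Expertizing (iMoE) class, which consists of softmax-gated mixtures with slopes in a compact set $\Gamma$. The resulting nonparametric maximum likelihood estimator (iMoE-NPMLE) can be taken to be a Mixture of Experts (MoE) with at most $2n$ experts. They leave its consistency open, and they observe in experiments that the fitted number of experts follows the complexity of the truth.

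This raises two questions. When does the bound on the slopes prevent degeneracy? And is anything lost by leaving the number of experts unrestricted?

We answer both for the average total variation error of the marginal densities at the observed units, in a well-specified model with a fixed compact family of experts. The answers are exact on the exponential scale for spherical covariates of growing dimension. Let the $z_i$ be uniform on the sphere of radius $\sqrt d$, so that their coordinates are standardized, and let $\Gamma$ be the ball of radius $\rho\sqrt d$. Put
\begin{equation}\label{exponents}
q=\frac{\sqrt{1+4\rho^2}-1}{2},\qquad
\lambda_0(\rho)=\frac12\log(1+q),\qquad
\lambda_1(\rho)=\lambda_0(\rho)+\rho-q .
\end{equation}
Since $q+q^2=\rho^2$, we have $q<\rho$ and hence $\lambda_0<\lambda_1$. When $d^{-1}\log n\to\lambda$, Theorem \ref{thm:main} gives the three regimes of Table \ref{tab:regimes}.

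\begin{table}[h]
\centering
\caption{The regimes of Theorem \ref{thm:main}. Consistency is uniform over the iMoE class.}
\label{tab:regimes}
\begin{tabular}{lll}
\hline
 & Best estimator & iMoE-NPMLE\\
\hline
$\lambda<\lambda_0$ & not consistent & fails under every true prior\\
$\lambda_0<\lambda<\lambda_1$ & consistent & fails under every true prior\\
$\lambda>\lambda_1$ & consistent & consistent\\
\hline
\end{tabular}
\end{table}

Thus, where $n_0$ units suffice for the problem, the iMoE-NPMLE needs $n_0^{\lambda_1/\lambda_0+o(1)}$. The power is about $2.59$ at $\rho=1$ and $7.66$ at $\rho=1/4$, and it is asymptotic to $2/\rho$ as $\rho\to0$. In the middle regime the iMoE-NPMLE asymptotically attains the log-likelihood per unit of the ill-posed solution, even if the truth is a single regression model. The cause is the number of experts: the same likelihood, maximized over at most $n/d^2$ experts, is consistent throughout that regime.

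\subsection{Literature review and contributions}

\emph{NPMLE and MoE.} The classical NPMLE for Gaussian mixtures regularizes itself, in that its support is small without any constraint; see \citet{PW} in dimension one and \citet{HSW} in any fixed dimension. \citet{OY} report similar behavior numerically for the iMoE-NPMLE. Recent risk bounds for MoE models \citep{He,GNR} depend on a given number of experts. We know of no earlier consistency threshold for the iMoE-NPMLE, or minimax threshold for its class.

\emph{Compression of softmax attention.} A softmax gate is an attention head whose keys are the slopes. Let $R$ be the product of the key and query radii. \citet{LAK} and \citet{Cohen} compress a head to $e^{R+o(R)}\mathrm{poly}(d)$ keys at constant accuracy, which is nearly optimal when $d$ is large compared with $R$. In our regime $R=\rho d$ this gives the exponent $\rho$, which exceeds $\lambda_1$. \citet{SZT} cover the outputs of a head by $C_d(1+R/\epsilon^2)^{d/2}$ probability vectors. This anticipates the order $R^{d/2}$ in Corollary \ref{cor:fixed}, but the unspecified $C_d$ leaves the exponent in growing dimension undetermined.

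\emph{Random energy models.} Both formulas in \eqref{exponents} arise for one particular gate, with independent uniform slopes and equal weights. It is a random energy model \citep{Derrida}. In the associative memory analysis of \citet{LM}, $\lambda_1$ is the threshold for retrieving a typical spherical pattern and $\lambda_0$ is the condensation threshold; see also \citet{BM}. Our lower bounds turn these two phenomena into statistical obstructions. The main new work lies in the matching upper bounds, which must hold for every number, position and weighting of the slopes (Propositions \ref{prop:peak} and \ref{prop:info}).

\subsection{Organization}
Section \ref{sec:setting} fixes the model, the estimators and the risk. Section \ref{sec:theory} states two finite-sample theorems and then the exact exponents. Section \ref{sec:discussion} discusses their scope. All proofs are in Appendix \ref{app:proofs}.

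\section{The iMoE-NPMLE and its risk}\label{sec:setting}

\subsection{Experts and gates}
We take densities with respect to the carrier measure $\mu$ of a nondegenerate exponential family with known dispersion $\phi$, so that
\[
\psi(y|x,\beta)=\exp\bigl[\{y\,\theta(x^\top\beta)-b(\theta(x^\top\beta))\}/a(\phi)\bigr].
\]
The following condition is assumed throughout.

\begin{condition}[Fixed compact family of experts]\label{cond:experts}
The $x_i$ are deterministic points of a compact set $\mathcal X\subset\mathbb R^p$, and $\beta$ ranges over a compact set $B\subset\mathbb R^p$. The map $(x,\beta)\mapsto\theta(x^\top\beta)$ is Lipschitz on $\mathcal X\times B$, takes values in the interior of the natural parameter space, and is nonconstant in $\beta$ for each $x\in\mathcal X$. The objects $\psi,\mathcal X,B$ do not depend on $n$, $d$ or $\Gamma$.
\end{condition}

Gaussian, Bernoulli and Poisson experts with canonical links qualify whenever $B$ has an interior point and $0\notin\mathcal X$. All constants below may depend on $(\psi,\mathcal X,B)$.

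Let $\Gamma\subset\mathbb R^d$ be compact, and let $\mathcal H$ be the set of probability measures on $B\times\Gamma$. For $H\in\mathcal H$ define
\[
g_H(\gamma|z)=\frac{e^{\gamma^\top z}}{\int e^{\tilde\gamma^\top z}\dd H(\tilde\beta,\tilde\gamma)},\qquad
G_H(A|z)=\int_{A\times\Gamma}g_H(\gamma|z)\dd H(\beta,\gamma).
\]
The conditional priors $G_H$ form the iMoE class. If $H=\sum_j\alpha_j\delta_{(\beta_j,\gamma_j)}$, the gate of the $j$th expert is $g_j(z)=\alpha_jg_H(\gamma_j|z)$. The marginal density of unit $i$ and the log-likelihood are
\[
f_{H,i}(y)=\int\psi(y|x_i,\beta)\dd G_H(\beta|z_i),\qquad \ell(H)=\sum_{i=1}^n\log f_{H,i}(y_i).
\]
The iMoE-NPMLE $\hat H$ maximizes $\ell$ over $\mathcal H$. The \emph{capped estimator} $\hat H_J$ maximizes $\ell$ over the set $\mathcal H_J$ of measures with at most $J$ atoms. Both exist by compactness, and our results hold for every measurable choice of maximizer.

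\subsection{Risk}
The data follow \eqref{model} with $G^*=G_{H^*}$ for some $H^*\in\mathcal H$. For an estimator $\hat f=(\hat f_1,\ldots,\hat f_n)$ of the marginal densities, let
\[
\Risk(\hat f,H^*)=\E\,\frac1n\sum_{i=1}^n\TV(\hat f_i,f_{H^*,i}).
\]
We identify $\hat H$ with $(f_{\hat H,i})_{i\le n}$. When the $z_i$ are random, $H^*$ is fixed before they are drawn and the expectation includes them.

The risk is evaluated at the observed units because empirical Bayes inference on $\beta_i$ uses the fitted prior at $z_i$. By Condition \ref{cond:experts}, the total variation distance between two marginal densities is at most a constant times the Wasserstein distance $W_1$ between their priors. Our lower bounds on the risk therefore also apply, up to a constant, to estimating the priors $G^*(\cdot|z_i)$ in $W_1$.

The gates are unchanged by $(z,\gamma)\mapsto(z/c,c\gamma)$. When both sets are balls we use the following normalization, in which the setting of the Introduction becomes $R=\rho d$.

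\begin{condition}[Bounded covariates and slopes]\label{cond:ball}
$\|z_i\|\le1$ for all $i$, and $\Gamma=\{\gamma:\|\gamma\|\le R\}$ with $R\ge1$.
\end{condition}

For a probability measure $P$ on $\mathbb R^d$, and the uniform distribution $\sigma$ on the unit sphere, put
\[
\kappa_R(P)=\iint e^{-R\|z-z'\|^2/2}\dd P(z)\dd P(z'),\qquad
N_d(R)=\frac1{\kappa_R(\sigma)}=\frac{1}{\E e^{-R(1-T)}},
\]
where $T$ is the first coordinate of a draw from $\sigma$. Note that $1\le N_d(R)\le e^R$.

\section{Theoretical results}\label{sec:theory}

\subsection{Collapse to the ill-posed fit}
Write $\psi^{\max}(y|x)=\max_{\beta\in B}\psi(y|x,\beta)$. The ill-posed solution gives unit $i$ the likelihood $\psi^{\max}(y_i|x_i)$. The first theorem bounds how far the iMoE-NPMLE stays from this value.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $z_1,\ldots,z_n$ be independent draws from $P$, and let $R>0$ be such that $Rz\in\Gamma$ for $P$-almost every $z$. For every $H^*\in\mathcal H$,
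\begin{align}
\E\,\frac1n\sum_{i=1}^n\log\frac{\psi^{\max}(y_i|x_i)}{f_{\hat H,i}(y_i)}&\le\log\{1+n\kappa_R(P)\},\label{eq:collapse}\\
\Risk(\hat H,H^*)&\ge c_0-\log\{1+n\kappa_R(P)\},\label{eq:collapse-risk}
\end{align}
where $c_0>0$ depends only on $(\psi,\mathcal X,B)$. The same holds for $\hat H_J$ with any $J\ge n$.
\end{theorem}

The bound matters at moderate dimensions. Take the default box $\Gamma=[-10,10]^d$ of \citet{OY}, and independent standardized coordinates uniform on $[-\sqrt3,\sqrt3]$. With $R=10/\sqrt3$ we have $\kappa_R(P)\le\{2\pi/(12R)\}^{d/2}<0.3012^d$. For $d=10$ and $n=10^4$, the left side of \eqref{eq:collapse} is below $0.06$, whatever the truth and the noise level.

\subsection{Consistency for arbitrary bounded covariates}
Collapse occurs when each unit can be given a gate that is nearly one at its covariate. The next proposition limits the number of such gates.

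\begin{proposition}[Sum of the peak heights]\label{prop:peak}
Under Condition \ref{cond:ball}, every $H\in\mathcal H$ satisfies
\[
\int\max_{\|z\|\le1}g_H(\gamma|z)\dd H(\beta,\gamma)\le4\sqrt R\,N_d(R).
\]
\end{proposition}

For a discrete $H$ the left side is $\sum_j\max_zg_j(z)$. This quantity is known as the Shtarkov sum \citep{Shtarkov} and as the total sensitivity \citep{LS}. The bound leads to a converse of Theorem \ref{thm:collapse}.

\begin{theorem}[Sample size for fixed covariates]\label{thm:consistent}
Assume Condition \ref{cond:ball}, with deterministic $z_i$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $C_\epsilon$, not depending on $n,d,R$ or the design, such that
\[
n\ge C_\epsilon\,N_d(R)\sqrt R\;d\log(2+R)\quad\Longrightarrow\quad\sup_{H^*\in\mathcal H}\Risk(\hat H,H^*)\le\epsilon .
\]
\item[(ii)] If $n\le N_d(R)/4$, there are unit vectors $z_1,\ldots,z_n$ for which $\inf_{\hat f}\sup_{H^*}\Risk(\hat f,H^*)\ge c$, where $c>0$ depends only on $(\psi,\mathcal X,B)$.
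\end{enumerate}
\end{theorem}

In particular, the iMoE-NPMLE is consistent in this risk when $d$ and $R$ are fixed. In fixed dimension the two theorems also locate the largest admissible slope, up to a logarithmic factor.

\begin{corollary}[Fixed dimension]\label{cor:fixed}
Fix $d$, let the $z_i$ be independent draws from a bounded density on the unit ball, and assume Condition \ref{cond:ball} with $R=R_n$. If $R_n^{d/2}\log(2+R_n)/n\to0$, then $\sup_{H^*}\Risk(\hat H,H^*)\to0$. If $R_n^{d/2}/n\to\infty$, then $\liminf_n\inf_{H^*}\Risk(\hat H,H^*)\ge c_0$.
\end{corollary}

\subsection{Exact exponents for spherical covariates}
The hard priors in Theorem \ref{thm:consistent}(ii) have slopes aligned with the observed covariates. The likelihood can always choose such slopes, but a true prior fixed before sampling cannot. Its complexity depends on its gates at a typical covariate, which the following proposition controls.

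\begin{proposition}[Information carried by a gate]\label{prop:info}
Fix $\rho,\delta>0$ and let $\Gamma$ be the ball of radius $\rho d$. For $H\in\mathcal H$, draw $z\sim\sigma$ and then $(\beta,\gamma)$ from $g_H(\gamma|z)\dd H(\beta,\gamma)$. Put $\bar g_H(\gamma)=\int g_H(\gamma|z')\dd\sigma(z')$. There are $c>0$ and $d_0$, depending only on $(\rho,\delta)$, such that for all $d\ge d_0$ and all $H\in\mathcal H$,
\[
\Pr\left\{\frac{g_H(\gamma|z)}{\bar g_H(\gamma)}>e^{(\lambda_0(\rho)+\delta)d}\right\}\le e^{-cd}.
\]
\end{proposition}

The proof first bounds the mutual information between a Gaussian covariate and the selected slope. Entropic optimal transport then turns this bound on a mean into a tail bound on the sphere. We can now state the main result.

\begin{theorem}[Exact exponents]\label{thm:main}
Fix $\rho>0$. Let $z_1,\ldots,z_n$ be independent draws from $\sigma$, let $\Gamma$ be the ball of radius $R=\rho d$, and let $d\to\infty$ with $d^{-1}\log n\to\lambda\in(0,\infty)$. With $\lambda_0<\lambda_1$ as in \eqref{exponents}, the following hold.
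\begin{enumerate}
\item[(i)] If $\lambda<\lambda_0$, then $\liminf_d\inf_{\hat f}\sup_{H^*\in\mathcal H}\Risk(\hat f,H^*)>0$.
\item[(ii)] If $\lambda>\lambda_0$ and $J=\lfloor n/d^2\rfloor$, then $\sup_{H^*\in\mathcal H}\Risk(\hat H_J,H^*)\to0$.
\item[(iii)] If $\lambda<\lambda_1$, then $\liminf_d\inf_{H^*\in\mathcal H}\Risk(\hat H,H^*)\ge c_0$, and the left side of \eqref{eq:collapse} tends to zero uniformly in $H^*$.
\item[(iv)] If $\lambda>\lambda_1$, then $\sup_{H^*\in\mathcal H}\Risk(\hat H,H^*)\to0$.
\end{enumerate}
\end{theorem}

In part (ii) the truth may have infinitely many experts, and the cap does not depend on $\rho$. By Theorem \ref{thm:collapse}, the cap cannot be raised from $n/d^2$ to $n$ when $\lambda<\lambda_1$.

\section{Discussion}\label{sec:discussion}
Bounded slopes make the iMoE-NPMLE consistent once $n$ exceeds $N_d(R)$ by a factor polynomial in $d$ and $R$. For spherical covariates this requirement cannot be relaxed on the exponential scale, even for a truth with one expert. Hence no guarantee for this estimator that is uniform in the dimension can adapt to a simple truth or match the minimax sample size. A mild cap on the number of experts restores the minimax exponent.

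The results concern global maximizers. Free-EXMoE, one of the algorithms of \citet{OY}, starts from a limited number of exemplars and so imposes a cap for computational reasons. Theorem \ref{thm:main} suggests that this limit also has statistical value, although we prove nothing about the local solutions that the algorithm returns. We also do not treat the critical cases $\lambda\in\{\lambda_0,\lambda_1\}$, or the error of the collapsed estimator at new covariates.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Notation and auxiliary lemmas}
In this subsection the covariates are fixed. Put
\[
h_i(\beta)=\frac{\psi(y_i|x_i,\beta)}{\psi^{\max}(y_i|x_i)},\qquad
G_H(h|z)=\int h\dd G_H(\cdot|z),\qquad \ell_i(H)=\log G_H(h_i|z_i).
\]
Maximizing $\ell$ is the same as maximizing $\sum_i\ell_i$. By Condition \ref{cond:experts} there is a constant $C$ such that, with $A_i=C(1+|y_i|)$, the function $\log h_i$ is $A_i$-Lipschitz and takes values in $[-A_i,0]$. Moreover $\E A_i^2\le A_0^2$ for a constant $A_0$, whatever the prior. For every $M>0$ we therefore have
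\begin{equation}\label{eq:trunc}
|\ell_i(H)-\ell_i(H')|\le e^M|G_H(h_i|z_i)-G_{H'}(h_i|z_i)|+A_i1\{A_i>M\},
\end{equation}
and the last term has mean at most $A_0^2/M$.

For $\mathcal F\subset\mathcal H$ and independent random signs $\varepsilon_i$, define
\[
\Rad(\mathcal F)=\E\sup_{H\in\mathcal F}\Bigl|\frac1n\sum_i\varepsilon_i\ell_i(H)\Bigr|,\qquad
K(H)=\frac1n\sum_i\KL(f_{H^*,i}\|f_{H,i})=\frac1n\sum_i\E\{\ell_i(H^*)-\ell_i(H)\}.
\]
If $\tilde H$ maximizes $\ell$ over $\mathcal F$, then $K(\tilde H)\le\inf_{\mathcal F}K+2\sup_{\mathcal F}|n^{-1}\sum_i(\ell_i-\E\ell_i)|$. Symmetrization \citep{BLM} and the inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:basic}
2\,\Risk(\tilde H,H^*)^2\le\inf_{H\in\mathcal F}K(H)+4\Rad(\mathcal F).
\end{equation}

\begin{lemma}[Finitely many experts]\label{lem:rad}
Under Condition \ref{cond:ball}, for every $\epsilon>0$ there is $C_\epsilon$ such that
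\[
\Rad(\mathcal H_J)\le\epsilon+C_\epsilon\sqrt{J\{d\log(2+R)+\log\log(3J)\}/n}.
\]
\end{lemma}

\begin{proof}
Choose $M$ with $A_0^2/M\le\epsilon/3$, and then $\eta\in(0,1)$ with $e^M\eta\le\epsilon/3$ and $(A_0+4)\eta\le\epsilon/3$. Given $H\in\mathcal H_J$, rescale its $J$ weights so that the largest is one. The gates are unchanged, and their denominator is at least $e^{-R}$. Raise every weight below $\eta e^{-2R}/J$ to that value. This adds at most $\eta e^{-R}$ to the denominator, so each $G_H(h_i|z_i)$ changes by at most $\eta$, and \eqref{eq:trunc} applies.

The log-weights now lie in $[-2R-\log(J/\eta),0]$. Round them, the coefficients and the slopes to $\eta$-nets of their ranges. Each score $\gamma_j^\top z_i+\log\alpha_j$ moves by at most $2\eta$, so $\ell_i$ moves by at most $(A_i+4)\eta$. The rounded measures form a deterministic finite set $\mathcal N$ with
\[
\log(2|\mathcal N|)\le C'_\epsilon J\{d\log(2+R)+\log\log(3J)\},\qquad \Rad(\mathcal H_J)\le\epsilon+\Rad(\mathcal N).
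\]
Since $|\ell_i|\le A_i$, the sub-Gaussian maximal inequality, applied given the responses, yields $\Rad(\mathcal N)\le A_0\sqrt{2\log(2|\mathcal N|)/n}$.
\end{proof}

The next lemma is the usual truncation bound for importance sampling \citep{HV,LS,CD}.

\begin{lemma}[Sampling experts]\label{lem:sample}
Let $H\in\mathcal H$, and let $w:\Gamma\to(0,\infty)$ satisfy $\int w\dd H=1$. Draw $(\beta_k,\gamma_k)$, $k\le J$, independently from $w\dd H$, and let $H'\propto\sum_kw(\gamma_k)^{-1}\delta_{(\beta_k,\gamma_k)}$. For every $z$, every measurable $h:B\to[0,1]$ and every $L>0$,
\[
\E|G_{H'}(h|z)-G_H(h|z)|\le2\sqrt{L/J}+4\int1\{g_H(\gamma|z)>Lw(\gamma)\}\,g_H(\gamma|z)\dd H .
\]
\end{lemma}

\begin{proof}
Let $r_k=g_H(\gamma_k|z)/w(\gamma_k)$, $U=J^{-1}\sum_kr_kh(\beta_k)$ and $D=J^{-1}\sum_kr_k$. Then $G_{H'}(h|z)=U/D\in[0,1]$, $\E U=G_H(h|z)$ and $\E D=1$. Hence
\[
|U/D-\E U|\le|D-1|+|U-\E U|.
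\]
Split each of $U$ and $D$ according to whether $r_k\le L$. The part with $r_k\le L$ has variance at most $L/J$. The other part has mean absolute deviation at most $2\E[r_11\{r_1>L\}]$, which is twice the integral in the statement.
\end{proof}

The minimax bounds use Assouad's method. For $\beta^0,\beta^1\in B$ let
\[
\Delta_i=\TV\{\psi(\cdot|x_i,\beta^0),\psi(\cdot|x_i,\beta^1)\},\qquad \omega_i=\Delta_i(1-\Delta_i)/2 .
\]
The distance $\Delta_i$ is continuous in $(x_i,\beta^0,\beta^1)$ and less than one, so it is bounded away from one. By Condition \ref{cond:experts} and compactness, there is a finite list of pairs whose distances have a sum bounded away from zero on $\mathcal X$. Thus, for any $x_1,\ldots,x_n$, we can fix a pair with $n^{-1}\sum_i\omega_i\ge c_1$, where $c_1>0$ depends only on $(\psi,\mathcal X,B)$.

\begin{lemma}[Random labels]\label{lem:assouad}
Fix weights $\alpha_j$ and slopes $\gamma_j\in\Gamma$, $j\le m$, with gates $g_j$, and fix indices $j(1),\ldots,j(n)\le m$. For $\tau\in\{0,1\}^m$ let $H_\tau=\sum_j\alpha_j\delta_{(\beta^{\tau_j},\gamma_j)}$. Every estimator satisfies
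\[
2^{-m}\sum_\tau\Risk(\hat f,H_\tau)\ge\frac1n\sum_{i=1}^n\omega_i\,g_{j(i)}(z_i)\Bigl\{1-\sum_{k\ne i}g_{j(i)}(z_k)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $i$, write $j=j(i)$, and pair each $\tau$ with the vector $\tau'$ obtained by flipping $\tau_j$. Then $\TV(f_{H_\tau,k},f_{H_{\tau'},k})=\Delta_kg_j(z_k)$ for every $k$. The minimum of the two joint densities of the responses has integral at least
\[
\prod_k\{1-\Delta_kg_j(z_k)\}\ge(1-\Delta_i)\Bigl\{1-\sum_{k\ne i}g_j(z_k)\Bigr\}.
\]
For all responses, the two losses at unit $i$ sum to at least $\Delta_ig_j(z_i)$. Integrate this inequality against the minimum of the densities, and average over the pairs and over $i$.
\end{proof}

\subsection{Finite-sample results}

\paragraph{Proof of Theorem \ref{thm:collapse}}
\begin{proof}
We use the Voronoi-type gates from the approximation theorem of \citet{OY}, centered at the data. Let $\beta_j^\circ$ maximize $\psi(y_j|x_j,\cdot)$ over $B$, and let
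\[
H^\circ\propto\sum_{j=1}^ne^{-R\|z_j\|^2/2}\,\delta_{(\beta_j^\circ,Rz_j)} .
\]
With $k_{ij}=e^{-R\|z_i-z_j\|^2/2}$, its gates satisfy
\begin{equation}\label{eq:kernelgate}
g_j(z_i)=k_{ij}\Big/\sum_{l=1}^nk_{il}.
\end{equation}
Hence $\ell_i(H^\circ)\ge\log g_i(z_i)=-\log\sum_lk_{il}$. Since $\ell(\hat H)\ge\ell(H^\circ)$ and $\E\sum_lk_{il}\le1+n\kappa_R(P)$, Jensen's inequality gives \eqref{eq:collapse}. As $H^\circ\in\mathcal H_n$, this also covers $\hat H_J$ for $J\ge n$.

For a probability measure $G$ on $B$, write $f_G(y|x)=\int\psi(y|x,\beta)\dd G(\beta)$. Define
\[
\Omega(y,x,G^*)=\min_G\Bigl[\TV\{f_G(\cdot|x),f_{G^*}(\cdot|x)\}+\log\frac{\psi^{\max}(y|x)}{f_G(y|x)}\Bigr],
\]
and let $c(x,G^*)=\int\Omega(y,x,G^*)f_{G^*}(y|x)\dd\mu(y)$. Both terms in the bracket are nonnegative. They are jointly continuous for the weak topology, the first by Scheff\'e's lemma. The set of priors on $B$ is compact, so the minimum is attained and $\Omega$ is continuous. By Fatou's lemma, $c$ is lower semicontinuous.

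Suppose that $\Omega(y,x,G^*)=0$ at a point $y$ of the support of $\mu$. A minimizer $G$ then satisfies $f_G=f_{G^*}$ almost everywhere, hence on the whole support by continuity. It also satisfies $f_G(y|x)=\psi^{\max}(y|x)$. Thus $f_{G^*}(y|x)=\psi^{\max}(y|x)$. If $c(x,G^*)=0$, this holds for almost every $y$, so $\int\psi^{\max}(y|x)\dd\mu=1$. All experts then coincide at $x$, contrary to Condition \ref{cond:experts}. Therefore $c$ is positive, and by compactness $c_0=\min c>0$.

Finally, for each $i$,
\[
\TV(f_{\hat H,i},f_{H^*,i})+\log\frac{\psi^{\max}(y_i|x_i)}{f_{\hat H,i}(y_i)}\ge\Omega\bigl(y_i,x_i,G_{H^*}(\cdot|z_i)\bigr).
\]
Given the covariates, the right side has mean at least $c_0$. Averaging and using \eqref{eq:collapse} proves \eqref{eq:collapse-risk}.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:peak}}
\begin{proof}
Write $g=g_H$, $s(\gamma)=\max_{\|z\|\le1}g(\gamma|z)$ and $S=\int s\dd H$, and let $z(\gamma)$ be a measurable maximizer. For two slopes $\gamma,\gamma'$, abbreviate the corresponding values by $s,s',z,z'$. The normalizing constants of the gates cancel in the identity
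\[
g(\gamma'|z)\,g(\gamma|z')=ss'\,e^{-(\gamma-\gamma')^\top(z-z')}.
\]
Taking a geometric mean, as is done for positive matrices by \citet{Kingman}, we obtain
\[
ss'\,e^{-(\gamma-\gamma')^\top(z-z')/2}=\sqrt{s\,g(\gamma'|z)\cdot s'g(\gamma|z')}\le\tfrac12\{s\,g(\gamma'|z)+s'g(\gamma|z')\}.
\]
The right side has integral $S$ under $H\otimes H$. Now use the change of variables of \citet{Minty}, $v=(z+\gamma/R)/2$. We have $\|v\|\le1$ and $(\gamma-\gamma')^\top(z-z')\le R\|v-v'\|^2$. If $\nu$ is the law of $v$ under $s\dd H/S$, it follows that $S^2\kappa_R(\nu)\le S$.

It remains to bound $\kappa_R(\nu)$ from below. Write $v=r\xi$ with $r\in[0,1]$ and $\|\xi\|=1$. Then
\[
\|v-v'\|^2=(r-r')^2+rr'\|\xi-\xi'\|^2\le(r-r')^2+\|\xi-\xi'\|^2 .
\]
Split $[0,1]$ into $m=\lceil\sqrt R\rceil$ equal intervals. Let $p_l$ be the probability that $r$ lies in the $l$th, and let $\nu_l$ be the conditional law of $\xi$. The Gaussian kernel is positive definite, and its integral against $\sigma$ is constant on the sphere. Applying positive definiteness to $\nu_l-\sigma$ gives $\kappa_R(\nu_l)\ge\kappa_R(\sigma)$. Keeping only pairs in the same interval,
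\[
\kappa_R(\nu)\ge e^{-1/2}\sum_lp_l^2\,\kappa_R(\nu_l)\ge\frac{e^{-1/2}}{m\,N_d(R)} .
\]
Hence $S\le e^{1/2}mN_d(R)\le4\sqrt R\,N_d(R)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:consistent}}
\begin{proof}
(i) Let $L=4\sqrt R\,N_d(R)$. Given $H$, apply Lemma \ref{lem:sample} with $w=s/S$ from the preceding proof. Since $g_H(\gamma|z_i)/w(\gamma)\le S\le L$, the tail term vanishes. By \eqref{eq:trunc}, for every value of the responses there is $H'\in\mathcal H_J$ with
\[
\frac1n\sum_i|\ell_i(H)-\ell_i(H')|\le2e^M\sqrt{L/J}+\frac1n\sum_iA_i1\{A_i>M\}.
\]
Consequently
\[
\Rad(\mathcal H)\le\Rad(\mathcal H_J)+2e^M\sqrt{L/J}+A_0^2/M .
\]
Choose $M$, and then $J=\lceil C'_\epsilon L\rceil$, so that the last two terms sum to at most $\epsilon^2/4$. As $N_d(R)\le e^R$, we have $\log\log(3J)\le C''_\epsilon\log(2+R)$. Under the stated condition on $n$, Lemma \ref{lem:rad} then gives $\Rad(\mathcal H_J)\le\epsilon^2/4$. Since $K(H^*)=0$, the claim follows from \eqref{eq:basic}.

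(ii) For unit vectors $z_1,\ldots,z_n$, apply Lemma \ref{lem:assouad} with the gates \eqref{eq:kernelgate} and $j(i)=i$. Put $e_i=\sum_{l\ne i}k_{il}$. Then $g_i(z_i)=1/(1+e_i)$ and $\sum_{l\ne i}g_i(z_l)\le e_i$. The minimax risk for this design is therefore at least
\[
\frac1n\sum_i\omega_i\frac{1-e_i}{1+e_i}\ge\frac1n\sum_i\omega_i(1-2e_i).
\]
If the design is drawn from $\sigma$, then $\E e_i\le n/N_d(R)\le1/4$. Some design thus makes the right side at least $c_1/2$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:fixed}}
\begin{proof}
A spherical cap of radius $R^{-1/2}$ has measure at least $c_dR^{-(d-1)/2}$, so $\sqrt R\,N_d(R)\le C_dR^{d/2}$. The first claim follows from Theorem \ref{thm:consistent}(i), applied given the covariates. If the density is bounded by $C$, then $\kappa_R(P)\le C(2\pi/R)^{d/2}$, and Theorem \ref{thm:collapse} gives the second claim.
\end{proof}

\subsection{Growing dimension}
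Let $\Phi=N(0,I_d)$. For a joint law $\pi$, let $I(\pi)$ be its mutual information. We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Stam's inequality} \citep{DCT}. A smooth density $f$ on $\mathbb R^d$ with finite second moment and Fisher information $F=\int\|\nabla f\|^2/f<\infty$ has differential entropy at least $\frac d2\log(2\pi ed/F)$.
\item[(F2)] \emph{Talagrand's inequality} \citep{Tal}. $W_1(P,\Phi)\le W_2(P,\Phi)\le\sqrt{2\KL(P\|\Phi)}$.
\item[(F3)] \emph{Entropic optimal transport} (\citealp{RT}; \citealp[Section 4]{Nutz}). If $t>0$ and $c\ge0$ is integrable under $P\otimes Q$, then $\int c\dd\pi+tI(\pi)$ has a minimizer among the couplings of $P$ and $Q$. Its density with respect to $P\otimes Q$ is $\exp\{\chi_1(u)+\chi_2(v)-c(u,v)/t\}$, for finite measurable functions $\chi_1,\chi_2$.
\end{enumerate}

\begin{lemma}[Gaussian covariates]\label{lem:gauss}
Let $\nu$ be a finite nonzero measure on $\{\|v\|\le\rho\sqrt d\}$, and put $\varphi(u)=\log\int e^{u^\top v}\dd\nu(v)$. Draw $u\sim\Phi$ and then $v$ from $e^{u^\top v-\varphi(u)}\dd\nu(v)$. The mutual information of $(u,v)$ is at most $d\lambda_0(\rho)$.
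\end{lemma}

\begin{proof}
We have $\nabla\varphi(u)=\E[v|u]$, and the Laplacian satisfies
\[
0\le\Delta\varphi(u)=\E[\|v\|^2|u]-\|\nabla\varphi(u)\|^2\le\rho^2d-\|\nabla\varphi(u)\|^2 .
\]
Put $\bar q=\E\Delta\varphi(u)/d$. Gaussian integration by parts gives $\E[u^\top\nabla\varphi(u)]=\bar qd$, so $\E\|\nabla\varphi(u)\|^2\ge\bar q^{\,2}d$ by the Cauchy--Schwarz inequality. Hence $\bar q+\bar q^{\,2}\le\rho^2$, that is, $\bar q\le q$.

Given $v$, the density of $u$ is proportional to $\exp\{u^\top v-\varphi(u)-\|u\|^2/2\}$. By integration by parts, its Fisher information is $d+\E[\Delta\varphi(u)|v]$, which has mean $d(1+\bar q)$. By (F1) and Jensen's inequality, the conditional entropy of $u$ given $v$ is at least $\frac d2\log\{2\pi e/(1+\bar q)\}$. Subtracting this from the entropy $\frac d2\log(2\pi e)$ of $u$ proves the lemma.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:info}}
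\begin{proof}
Put $u=\sqrt d\,z$ and $v=\gamma/\sqrt d$, so that $\|v\|\le\rho\sqrt d$. Let $\pi$ be the law of $(u,v)$, with marginals $P$ and $Q$. Its density with respect to $P\otimes Q$ is $r=g_H(\gamma|z)/\bar g_H(\gamma)$, and $\log r$ equals $u^\top v$ plus a bounded function of $u$ plus a bounded function of $v$.

Let $E=\{\log r>(\lambda_0(\rho)+\delta)d\}$. We may assume $\pi(E)>0$. Put $L_E=-\log\pi(E)$; we must show that $L_E\ge cd$. Let $\pi_E=\pi(\cdot|E)$, with marginals $P_E$ and $Q_E$. Their densities with respect to $P$ and $Q$ are at most $e^{L_E}$. Also $\KL(\pi_E\|P\otimes Q)=\E_{\pi_E}\log r+L_E$. Therefore
\begin{equation}\label{eq:info1}
I(\pi_E)=\KL(\pi_E\|P\otimes Q)-\KL(P_E\|P)-\KL(Q_E\|Q)\ge(\lambda_0(\rho)+\delta)d-L_E .
\end{equation}
We bound $I(\pi_E)$ from above in three steps. For $t>0$ and a law $P'$ with finite first moment, define
\[
V_t(P')=\sup\{\E_{\pi'}u^\top v-tI(\pi'):\ \pi'\text{ couples }P'\text{ and }Q_E\}.
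\]
Fix $t\in(0,1)$ with $\lambda_0(\rho/t)\le\lambda_0(\rho)+\delta/2$.

\emph{Step 1: $\pi_E$ is nearly optimal for $V_1(P_E)$.} By the form of $\log r$, there is a finite constant $C_E$ such that every coupling $\pi'$ of $P_E$ and $Q_E$ satisfies
\[
\E_{\pi'}u^\top v-I(\pi')=C_E-\KL(\pi'\|\pi).
\]
Since $\KL(\pi_E\|\pi)=L_E$, we get $V_1(P_E)\le\E_{\pi_E}u^\top v-I(\pi_E)+L_E$. On the other hand, $V_t(P_E)\ge\E_{\pi_E}u^\top v-tI(\pi_E)$. Thus
\begin{equation}\label{eq:info2}
(1-t)I(\pi_E)\le V_t(P_E)-V_1(P_E)+L_E .
\end{equation}

\emph{Step 2: replacing $P_E$ by $\Phi$.} Glue a coupling $(u,v)$ of $P'$ and $Q_E$ to a $W_1$-optimal coupling $(u,u')$ of $P'$ and $P''$, with $u'$ and $v$ independent given $u$. By data processing, $(u',v)$ has no more mutual information than $(u,v)$. Hence, for every $t'>0$,
\[
|V_{t'}(P')-V_{t'}(P'')|\le\rho\sqrt d\;W_1(P',P'').
\]
Now take independent $u\sim P_E$ and $\zeta\sim\Phi$, and let $\tilde u=\|\zeta\|u/\sqrt d$. Since $P$ is uniform on the sphere of radius $\sqrt d$, the law of $\tilde u$ has density at most $e^{L_E}$ with respect to $\Phi$. Moreover
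\[
\E\|\tilde u-u\|^2=\E(\|\zeta\|-\sqrt d)^2\le\E(\|\zeta\|^2-d)^2/d=2 .
\]
By (F2), $W_1(P_E,\Phi)\le\sqrt2+\sqrt{2L_E}$. Therefore
\begin{equation}\label{eq:info3}
V_t(P_E)-V_1(P_E)\le V_t(\Phi)-V_1(\Phi)+2\rho\sqrt{2d}\,(1+\sqrt{L_E}).
\end{equation}

\emph{Step 3: the Gaussian optimizer is again a softmax gate.} Apply (F3) to $\Phi$ and $Q_E$ with the cost $\|u-v\|^2/2$, which differs from $-u^\top v$ only by marginal terms. It gives a maximizer $\pi_t$ for $V_t(\Phi)$ under which the law of $v$ given $u$ is proportional to $e^{u^\top v/t}\dd\nu(v)$, for a measure $\nu$ equivalent to $Q_E$. This measure is finite, because the conditional law is normalizable and $v$ is bounded. Lemma \ref{lem:gauss}, applied to $v/t$, gives $I(\pi_t)\le d\lambda_0(\rho/t)$. Using $\pi_t$ as a candidate for $V_1(\Phi)$, we find
\begin{equation}\label{eq:info4}
V_t(\Phi)-V_1(\Phi)\le(1-t)I(\pi_t)\le(1-t)(\lambda_0(\rho)+\delta/2)d .
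\end{equation}

Combining \eqref{eq:info1}--\eqref{eq:info4} yields
\[
(1-t)\delta d/2\le2L_E+2\rho\sqrt{2d}\,(1+\sqrt{L_E}).
\]
For large $d$ this forces $L_E\ge cd$, with $c>0$ depending only on $(\rho,\delta)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
For $d\ge3$, the variable $T$ has a log-concave density proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$. Put $\iota(t)=-\frac12\log(1-t^2)$ and $t_*=q/\rho$. From $q+q^2=\rho^2$ we get $1-t_*^2=1/(1+q)$, so $\iota(t_*)=\lambda_0$ and $\iota'(t_*)=\rho$.

\emph{Parts (iii) and (iv).} By Laplace's method,
\[
\frac1d\log N_d(\rho d)\to\rho-\max_{|t|<1}\{\rho t-\iota(t)\}=\rho-q+\lambda_0=\lambda_1 .
\]
If $\lambda<\lambda_1$, then $n\kappa_R(\sigma)\to0$, and Theorem \ref{thm:collapse} gives (iii). If $\lambda>\lambda_1$, then for each $\epsilon$ the condition of Theorem \ref{thm:consistent}(i) holds for large $d$. Conditioning on the covariates gives (iv).

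\emph{Part (ii).} Choose $\delta>0$ with $\lambda_0+\delta<\lambda$, and put $L=e^{(\lambda_0+\delta)d}$, so that $L/J\to0$. Draw $H'\in\mathcal H_J$ as in Lemma \ref{lem:sample}, with $H=H^*$ and $w=\bar g_{H^*}$, independently of the data. The tail term in that lemma does not depend on $h$. By Proposition \ref{prop:info}, its mean over $z_i\sim\sigma$ is at most $e^{-cd}$. With \eqref{eq:trunc} this gives, for every $M$,
\[
\E\inf_{\mathcal H_J}K\le\E\,\frac1n\sum_i|\ell_i(H^*)-\ell_i(H')|\le e^M\bigl(2\sqrt{L/J}+4e^{-cd}\bigr)+A_0^2/M .
\]
Letting $d\to\infty$ and then $M\to\infty$ shows that the left side tends to zero uniformly in $H^*$. Since $J/n\le d^{-2}$ and $\log\log(3J)=O(\log d)$, Lemma \ref{lem:rad} gives $\Rad(\mathcal H_J)\to0$, uniformly in $H^*$ and the covariates. Averaging \eqref{eq:basic} over the covariates and using Jensen's inequality proves (ii).

\emph{Part (i).} Fix $\lambda'\in(\lambda,\lambda_0)$ and let $m=\lceil e^{\lambda'd}\rceil$. Draw $\xi_1,\ldots,\xi_m$ independently from $\sigma$, independently of the covariates. Take $\gamma_j=R\xi_j$, equal weights, and uniform random labels $\tau$. This defines a distribution on $\mathcal H$ that does not depend on the covariates, so its Bayes risk bounds the minimax risk from below. Apply Lemma \ref{lem:assouad} given the slopes and covariates, with $j(i)$ the index of the largest gate at $z_i$. The minimax risk is at least
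\begin{equation}\label{eq:rem}
\Bigl(\frac1n\sum_i\omega_i\Bigr)\Bigl\{\E\max_jg_j(z_1)-n\,\E\sum_jg_j(z_1)g_j(z_2)\Bigr\}.
\end{equation}

Let $\bar F(t)=\Pr(T\ge t)$. The function $-d^{-1}\log\bar F$ is convex on $(-\infty,1)$ and converges to $\iota$ on $(0,1)$. Its derivative therefore converges to $\iota'$ there. Choose $t_0\in(0,t_*)$ with $\iota(t_0)>\lambda'$. Since $\iota'(t_0)<\rho$, there is $\vartheta\in(0,1)$ such that, for large $d$, we have $(-\log\bar F)'\le\vartheta R$ on $(-\infty,t_0]$. Define $U_t(x)=\min\{1,e^{R(x-t)}\}$. For $t\le t_0$,
\begin{equation}\label{eq:hazard}
\E U_t(T)=\int_0^\infty e^{-s}\bar F(t-s/R)\dd s\le\frac{\bar F(t)}{1-\vartheta}.
\end{equation}
Define $t_1,t_2$ by $m\bar F(t_1)=1$ and $m\bar F(t_2)=d^2$. Both are at most $t_0$ for large $d$, because $m\bar F(t_0)\to0$.

Given a unit vector $z$, the variables $T_j=\xi_j^\top z$ are independent copies of $T$. On the event $\max_jT_j\ge t$,
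\begin{equation}\label{eq:gatebounds}
g_j(z)\le U_t(T_j)\quad\text{for all }j,\qquad \max_jg_j(z)\ge1\Big/\sum_jU_t(T_j).
\end{equation}
For $t=t_1$ this event has probability at least $1-e^{-1}$. The Cauchy--Schwarz inequality, \eqref{eq:hazard} and \eqref{eq:gatebounds} give
\[
\E\max_jg_j(z_1)\ge\frac{(1-e^{-1})^2}{m\,\E U_{t_1}(T)}\ge(1-e^{-1})^2(1-\vartheta).
\]
For $t=t_2$ the event fails with probability at most $e^{-d^2}$. The variables $\xi_j^\top z_1$ and $\xi_j^\top z_2$ are independent copies of $T$, and $\sum_jg_j(z_1)g_j(z_2)\le1$ always. Hence
\[
n\,\E\sum_jg_j(z_1)g_j(z_2)\le nm\{\E U_{t_2}(T)\}^2+2ne^{-d^2}\le\frac{nd^4}{m(1-\vartheta)^2}+2ne^{-d^2}\to0 .
\]
The lower limit of \eqref{eq:rem} is thus at least $c_1(1-e^{-1})^2(1-\vartheta)>0$, which proves (i).
\end{proof}

\end{document}
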